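# Mean Estimation with Unknown Variances and Asymmetric Noise: Six Reports per Source Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server estimates a common mean from $n$ sources, each of which sends $m$ independent unbiased reports. The noise levels of the sources are arbitrary and unknown. For Gaussian noise, two reports per source are known to give nearly the accuracy of an oracle that knows all variances. Existing guarantees of this kind require symmetric noise. This study determines what is possible without symmetry, when each source has its own noise law with finite variance and a bounded standardized density. Up to logarithmic factors, the optimal ratio of the squared error to that of the oracle is $n^2$ for $m=2$, $n^{1/2}$ for $m=3$ and $n^{1/6}$ for $m=4$. It is $\Theta(\log n)$ for $m=5$ and $\Theta(1)$ for $m\ge 6$. The last two rates are attained by a tuning-free estimator that weights each source by its agreement with a reference report. The lower bounds hold even if every noise density is within one percent of a normal density. Six reports remain necessary for log-concave noise.

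## I. Introduction

Learning systems often combine data from sources of very different quality, such as raters, sensors, or workers that average minibatches of different sizes. If the variances of the sources are known, inverse-variance weighting ensures that a poor source never hurts. Heteroskedastic mean estimation asks how much of this guarantee survives when the variances are unknown and each source provides too little data to learn them.

The existing theory assumes Gaussian or symmetric noise [1]–[7]. Symmetry allows an estimator to discard or downweight distant reports without creating bias. Ratings, losses and stochastic gradients are usually skewed, and for them the same operations create a bias that does not average out over sources. This leaves a basic question open: without symmetry, how many reports per source are needed to compete with known variances?

We answer this question and determine the loss for every smaller number of reports $m\geq2$. The optimal ratio of the squared error to the known-variance error is as follows, where tildes hide powers of $\log n$.

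| Reports per source | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|
| Optimal ratio | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(n^{1/6})$ | $\Theta(\log n)$ | $\Theta(1)$ |

The main technical step is the lower bound. We show that a population of almost Gaussian sources can move the evidence of a shift in the mean to larger scales, where the noise of poor sources hides it.

### A. Related Work

The problem goes back to Neyman and Scott [8], whose estimator is asymptotically within a constant factor of the oracle given three normal reports per source. Finite-sample guarantees for arbitrary variances were introduced in [1]. For one Gaussian report per source, the rate in the subset-of-signals model was determined up to logarithms in [2], [3]. It was extended to high dimensions in [4] and attained by empirical Bayes in [5]. General symmetric noise is treated in [6], [7]. The trimming analysis in [9] needs no symmetry, but its error bound is of the order of a quantile of the noise levels and does not decrease with $n$.

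Two works are closest to ours. Compton and Valiant [3] match the oracle up to logarithms for spherical Gaussians in the plane, with the best source omitted from the benchmark. Two scalar Gaussian reports per source therefore suffice. We show that this conclusion fails by a polynomial factor under any fixed relative perturbation of the densities.

Carroll and Cline [10] analyze weighting by inverse sample variances. They show that it needs six replicates to reach the usual rate under normal noise, and that it is generally inconsistent under asymmetric noise. Their threshold concerns one estimator, in a model where three reports are enough. Our upper bound uses the same inverse-moment calculation. Our lower bound shows that, without symmetry, the threshold binds every estimator.

Several of our tools have precedents. Computing weights on a separate sample is a known remedy for bias [11]. In [12], the squared distance from an agent's report to a reference built from other agents measures its noise level and sets its reward. We use such a distance to set a weight. Our confidence set combines a Catoni-type statistic [13] with the intersection of tests used in [3], [7]. The lower bound is a mixture argument with moment matching, in the tradition of [14].

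### B. Notational Conventions

Constants $c,C>0$ depend only on $m$ and on the parameters $K,\varepsilon$ defined below, and $n$ exceeds such a constant. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\lessapprox y$ for $x\le C(\ln n)^Cy$.

We write $Y=O_P(y)$ if for every $\beta>0$ there is $C_\beta$, depending only on $\beta,m,K$, with $\mathbb P(|Y|>C_\beta y)\le\beta$. For a function $f$ on $\mathbb R$, $f^{\otimes m}(x)=\prod_{l\le m}f(x_l)$. Total variation distance is denoted by TV.

## II. System Model

Source $i\in\{1,\dots,n\}$ sends the real-valued reports

$$X_{i,l}=\mu+\xi_{i,l},\qquad l=1,\dots,m.$$

All noise variables are independent. Those of source $i$ have an unknown law $P_i$ with mean zero and finite variance $\sigma_i^2$. Let $\tau_i=\sigma_i^{-2}$ and $T=\sum_i\tau_i$.

**Assumption 1.** For some $K\ge1$, each $P_i$ has a density bounded by $K/\sigma_i$.

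Let $\mathcal B_K$ be the class of such laws. The assumption restricts neither the variances nor any higher moment.

A log-concave density of unit variance is bounded by one [15], so $\mathcal B_1$ contains all centered log-concave densities. If independent variables have densities bounded by $b$, then a linear combination with a unit coefficient vector has density at most $\sqrt2\,b$ [16]. Hence $\mathcal B_{\sqrt2K}$ contains the minibatch averages, of every size, of any law in $\mathcal B_K$.

The lower bounds use two much smaller classes. Fix $\varepsilon\in(0,1/2]$. Let $\mathcal G_\varepsilon$ consist of the mean-zero densities $p$ such that $|p/\varphi-1|\le\varepsilon$ everywhere, for some normal density $\varphi$ of any mean and variance. Let $\mathcal L_\varepsilon$ consist of its log-concave members. Every $p\in\mathcal G_\varepsilon$ has $\sigma\sup p\le(3/2)^{3/2}/\sqrt{2\pi}<1$, so

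$$\mathcal L_\varepsilon\subset\mathcal G_\varepsilon\subset\mathcal B_1.$$

## III. Problem Formulation

An oracle that knows the variances weights source $i$ by $\tau_i$ and has mean squared error $1/(mT)$, whatever the shapes of the noise laws. We compare the server with this oracle on every instance.

**Definition 1.** The *price of unknown variances* $\Pi_m(n,\mathcal C)$ is the infimum of all $\lambda$ for which some estimator satisfies

$$\mathbb P\big((\hat\mu-\mu)^2\le\lambda/T\big)\ge0.9$$

for all $\mu\in\mathbb R$ and all $P_1,\dots,P_n\in\mathcal C$.

The price is nonincreasing in $m$, since reports can be ignored.

An informal calculation indicates where the threshold lies. To avoid bias, the server can judge a source by $m-1$ reports and average only the last one. A source with noise level $\sigma\gg1$ passes for a source with noise level one with probability about $\sigma^{1-m}$. Its last report then contributes variance $\sigma^2$, for an expected damage of $\sigma^{3-m}$. Its contribution to $T$ is $\sigma^{-2}$, and the two balance at $m=5$.

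## IV. Estimator Design

All our estimators start from a *reference report*. For $2\le q\le m$, define

$$D_i=\max_{2\le l\le q}|X_{i,l}-X_{i,1}|,\qquad J=\arg\min_iD_i,\qquad R=X_{J,1}.$$

Thus $R$ comes from the source whose first $q$ reports agree best. Ties have probability zero. Assumption 1 is in force throughout this section, and all proofs are given in the appendices.

**Lemma 1.**

(a) $R-\mu=O_P(\sigma_J)$.

(b) If $q=2$, then $\sigma_J=O_P(n/\sqrt T)$.

(c) If $q\ge3$, then for every $\beta>0$ there is $\eta=\eta(\beta,m,K)\in(0,1)$ such that $\mathbb P(\sigma_J>s)\le\beta$ whenever $\sum_{i:\sigma_i>s}\tau_i\le\eta T$.

For $m\ge5$, take $q=m-1$ and set

$$\hat\mu=\frac{\sum_iw_iX_{i,m}}{\sum_iw_i},\qquad
w_i=\begin{cases}1/\max_{l<m}(X_{i,l}-R)^2,&i\ne J,\\[2pt] 1/(X_{J,m}-R)^2,&i=J.\end{cases}\tag{1}$$

The external reference saves one report. To obtain a large weight, a poor source must place all $m-1$ reports near a point that it did not choose.

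**Theorem 1.** *The estimator (1) satisfies $(\hat\mu-\mu)^2=O_P(1/T)$ for $m\ge6$, and $(\hat\mu-\mu)^2=O_P(\ln n/T)$ for $m=5$.*

For $m\in\{3,4\}$ we trade bias against variance. Let $\psi(y)=\max\{-1,\min\{y,1\}\}$ and $\Lambda=\ln^2n$. For an interval $I$, a candidate $\theta$ and a level $M>0$, define

$$\Psi_k=\sum_{i:\ X_{i,1},\dots,X_{i,m-1}\in I}\psi\Big(\frac{X_{i,m}-\theta}{M}\Big)^k,\qquad k=1,2.$$

Let $\mathcal S$ be the set of $\theta$ such that

$$|\Psi_1|\le a\Psi_2+b\Lambda\quad\text{for all }I\text{ and }M,\tag{2}$$

where $a=65K^2$ and $b$ is a sufficiently large constant. The accuracy of $\mathcal S$ is described by

$$N(\rho)=|\{i:\sigma_i\le\rho\}|,\qquad V(\rho,M)=\sum_i\min\{1,\rho/\sigma_i\}^{m-1}\min\{M^2,\sigma_i^2\}.$$

**Lemma 2.** *With probability at least $1-1/n$, we have $\mu\in\mathcal S$, and every $\theta\in\mathcal S$ with $\delta=|\theta-\mu|>0$ satisfies*

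$$\delta N(\rho)\lesssim V(\rho,M)/M+M\Lambda\qquad\text{for all }\rho>0,\ M\ge\delta.\tag{3}$$

For $m\le4$, compute $R$ with $q=m$. If $m=2$, the server outputs $R$. If $m\in\{3,4\}$, it outputs the projection of $R$ onto the closed convex hull of $\mathcal S$, or $R$ itself if $\mathcal S$ is empty.

**Theorem 2.** *These estimators give*

$$\Pi_2(n,\mathcal B_K)\lesssim n^2,\qquad\Pi_3(n,\mathcal B_K)\lessapprox n^{1/2},\qquad\Pi_4(n,\mathcal B_K)\lessapprox n^{1/6}.$$

## V. Lower Bounds

We draw the law of each source at random. Its scale is one of $\rho_j=2^j$, $0\le j\le L$, and $n_j$ is the expected number of sources at scale $\rho_j$. Let $\varphi_j$ be the $\mathcal N(0,\rho_j^2)$ density.

The next lemma has two conditions. The first ensures that each scale has enough sources to pass the evidence of a shift on to the next scale. The second ensures that this evidence is lost in noise where it ends up.

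**Lemma 3.** *Let $2\le m\le5$, $\gamma\in\{1,3\}$ and $L\ge1$. Let $n_0,\dots,n_L>0$ sum to $n$, and put $S_j=\sum_{h\ge j}n_h\rho_h^{3-m}$. Suppose that, for a sufficiently small constant $c_*$, the number $\delta>0$ satisfies*

$$\delta\sum_{j\le l}n_j(\rho_l/\rho_j)^{\gamma(m-1)}\le c_*L^{-2m}n_l\rho_l\qquad(0\le l\le L),\tag{4}$$

$$\delta^2\sum_jn_j^2\rho_j^{1-m}/S_j\le c_*.\tag{5}$$

*Then for each $\mu\in[0,\delta]$ there are a random index $l$, with $\mathbb P(l=j)=n_j/n$, and a random density $p$ such that:*

1. *$p$ has mean $\mu$, $|p/\varphi_l-1|\le\varepsilon$, and $p$ is log-concave if $\gamma=3$;*
2. *the mixtures $F_\mu=\mathbb E\,p^{\otimes m}$ satisfy $\mathrm{TV}(F_\mu^{\otimes n},F_0^{\otimes n})\le0.1$.*

**Theorem 3.** *For every $\varepsilon\in(0,1/2]$,*

$$\Pi_2(n,\mathcal G_\varepsilon)\gtrsim\frac{n^2}{\ln^{18}n},\qquad\Pi_3(n,\mathcal G_\varepsilon)\gtrsim\frac{n^{1/2}}{\ln^{12}n},\qquad\Pi_4(n,\mathcal G_\varepsilon)\gtrsim\frac{n^{1/6}}{\ln^3n},$$

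$$\Pi_4(n,\mathcal L_\varepsilon)\gtrsim\frac{n^{1/30}}{\ln n},\qquad\Pi_5(n,\mathcal L_\varepsilon)\gtrsim\ln n.$$

The bound $\Pi_m\gtrsim1$ holds already for Gaussian noise with known variances. Together with Theorems 1–3, it gives the main result.

**Corollary 1.** *The table in Section I gives $\Pi_m(n,\mathcal C)$ for every class with $\mathcal G_\varepsilon\subseteq\mathcal C\subseteq\mathcal B_K$. For the class of all centered log-concave densities, the price is $n^{\Theta(1)}$ for $2\le m\le4$, $\Theta(\log n)$ for $m=5$, and $\Theta(1)$ for $m\ge6$.*

The instances of Lemma 3 have $\tau_i\le2$ for all $i$. The lower bounds for $m\ge3$ therefore persist if the best source is omitted from $T$, as in [3]. For $m=2$, the first step of the proof gives $\tilde\Omega(n)$ against that weaker benchmark.

## VI. Conclusion

Without symmetry, six reports per source are necessary and sufficient to match known variances up to a constant. Five reports cost a factor of order $\log n$ in squared error, and fewer cost a power of $n$ that we determine exactly.

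The results concern scalar means at fixed confidence. The logarithmic factors for $m\le4$ and the exact exponents for log-concave noise with $m\le4$ remain open, as does the corresponding theory for vector reports.

## Appendix A: Proof of Lemma 1

Let $p_i=\sigma_i^{1-q}/\sum_j\sigma_j^{1-q}$. For $A\ge1$, put

$$r=A\Big(\sum_j\sigma_j^{1-q}\Big)^{-1/(q-1)},\qquad E=\{\min_iD_i\le r\}.$$

Then $(r/\sigma_i)^{q-1}=A^{q-1}p_i$.

We first show that $E$ is likely. The interval $[-2\sigma_i,2\sigma_i]$ has $P_i$-mass at least $3/4$. Split it into $\lceil4\sigma_i/r\rceil$ pieces of length at most $r$. If all $q$ noise values fall in one piece, then $D_i\le r$. By convexity of $x^q$,

$$\mathbb P(D_i\le r)\ge(3/4)^q\lceil4\sigma_i/r\rceil^{1-q}\ge c\min\{1,r/\sigma_i\}^{q-1}.$$

If some $\sigma_i\le r/\sqrt A$, Chebyshev's inequality gives $\mathbb P(E^c)\le2q/A$. Otherwise $\min\{1,r/\sigma_i\}\ge r/(\sqrt A\sigma_i)$ for all $i$, and independence gives $\mathbb P(E^c)\le\exp(-cA^{(q-1)/2})$. Fix $A$ so that both bounds are at most $\beta/2$.

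Given $X_{i,1}$, the event $D_i\le r$ has probability at most $(2Kr/\sigma_i)^{q-1}$. Hence, for $x\ge0$,

$$\mathbb P\big(E,\ J=i,\ |\xi_{i,1}|\ge x\sigma_i\big)\le(2KA)^{q-1}p_i\min\{1,x^{-2}\}.\tag{A.1}$$

Summing over $i$ and taking $x$ large proves (a).

For $q=2$, (A.1) with $x=0$ gives

$$\mathbb E[\sigma_J\mathbf 1_E]\le\frac{2KAn}{\sum_i\sigma_i^{-1}}\le\frac{2KAn}{\sqrt T},$$

and Markov's inequality proves (b).

For $q\ge3$, the ratio $p_i/\tau_i$ is nonincreasing in $\sigma_i$. Thus $\sum_{\sigma_i>s}p_i\le\sum_{\sigma_i>s}\tau_i/T\le\eta$. By (A.1), $\mathbb P(\sigma_J>s)\le\beta/2+(2KA)^{q-1}\eta$, which proves (c). ∎

## Appendix B: Proof of Theorem 1

We bound the two parts of $\hat\mu-\mu=\sum_iw_i\xi_{i,m}/\sum_iw_i$.

*Denominator.* Fix $\beta$ and take $\eta$ from Lemma 1(c). Let $s$ be the smallest of the values $\sigma_j$ for which $\sum_{\sigma_i>s}\tau_i\le\eta T$. Put $G=\{i:\sigma_i\ge s\}$. By minimality, $T_G:=\sum_{i\in G}\tau_i\ge\eta T$.

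By Lemma 1, $|R-\mu|\le C_\beta s$ with probability at least $1-2\beta$. On this event every $i$, including $J$, satisfies

$$1/w_i\le Z_i:=2\sum_{l\le m}\xi_{i,l}^2+2C_\beta^2s^2.$$

Cauchy–Schwarz then gives $\sum_iw_i\ge T_G^2/\sum_{i\in G}\tau_i^2Z_i$. The last sum has expectation at most $(2m+2C_\beta^2)T_G$. Markov's inequality yields $1/\sum_iw_i=O_P(1/T)$.

*Numerator.* Condition on the first $m-1$ reports of all sources. This fixes $J$, $R$ and all $w_i$ with $i\ne J$. Chebyshev's inequality gives $\xi_{J,m}=O_P(\sigma_J)$, and Assumption 1 gives $w_J=O_P(\tau_J)$. So $w_J\xi_{J,m}=O_P(\sqrt T)$.

The remaining sum has conditional mean zero and conditional variance

$$W=\sum_{i\ne J}w_i^2\sigma_i^2.$$

It suffices to show that $W=O_P(T)$ for $m\ge6$ and $W=O_P(T\ln n)$ for $m=5$.

Let $R^{(i)}$ be the reference computed without source $i$, and let $\tilde w_i=1/\max_{l<m}(X_{i,l}-R^{(i)})^2$. Then $w_i=\tilde w_i$ whenever $i\ne J$. Since $R^{(i)}$ is independent of source $i$,

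$$\mathbb P(\tilde w_i>x\tau_i)\le(2K/\sqrt x)^{m-1}.\tag{B.1}$$

For $m\ge6$, integration gives $\mathbb E\tilde w_i^2\lesssim\tau_i^2$, so $\mathbb EW\lesssim T$.

For $m=5$ and $A\ge1$, (B.1) gives

$$\mathbb P(\max_i\tilde w_i>AT)\lesssim\sum_i\frac{\tau_i^2}{A^2T^2}\le A^{-2},$$

$$\sum_i\sigma_i^2\,\mathbb E\min\{\tilde w_i,AT\}^2\lesssim\sum_i\tau_i\Big(1+\ln\frac{AT}{\tau_i}\Big)\le T(1+\ln A+\ln n).$$

The last step bounds the entropy of $(\tau_i/T)_i$ by $\ln n$. Hence $W=O_P(T\ln n)$. ∎

## Appendix C: Proof of Lemma 2

*Uniform deviations.* For a product $Q$ of $m$ intervals, let $\nu(Q)$ count the sources whose report vector lies in $Q$. Cut $\mathbb R$ into $n$ intervals of equal mass under the average law of the $X_{i,1}$. This defines at most $(n+1)^{2m}$ grid boxes.

Every $Q$ lies between two grid boxes, the inner one possibly empty, whose expected counts differ by at most $2m$. Apply Bernstein's inequality and a union bound to the grid boxes. With probability at least $1-1/n$, for all $Q$ and all $x\in(0,1]$,

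$$|\nu(Q)-\mathbb E\nu(Q)|\le C\sqrt{\mathbb E\nu(Q)\ln n}+C\ln n\le x\,\mathbb E\nu(Q)+\frac{C'\ln n}{x}.\tag{C.1}$$

We work on this event.

With $Q_x^\pm=I^{m-1}\times\{y:\pm(y-\theta)>Mx\}$, we have

$$\Psi_1=\int_0^1\big(\nu(Q_x^+)-\nu(Q_x^-)\big)dx,\qquad\Psi_2=\int_0^12x\big(\nu(Q_x^+)+\nu(Q_x^-)\big)dx.$$

In the first integral, use (C.1) with parameter $x$ for $x\ge1/n$, and use $\nu\le n$ for smaller $x$. In the second, use (C.1) with parameter $1/2$. For all $I,\theta,M$, this gives

$$|\Psi_k-\mathbb E\Psi_k|\le\tfrac12\mathbb E\Psi_2+C\Lambda,\qquad k=1,2.\tag{C.2}$$

*The true mean passes.* Let $\xi\sim P_i$. Since $\mathbb E\xi=0$ and $|\psi(y)-y|\le y^2$,

$$|\mathbb E\psi(\xi/M)|\le\min\{1,\sigma_i^2/M^2\}\le32K^2\,\mathbb E\psi(\xi/M)^2.$$

The second inequality holds because $|\xi|\ge\sigma_i/(4K)$ with probability at least $1/2$. The last report is independent of the first $m-1$, so $|\mathbb E\Psi_1|\le32K^2\mathbb E\Psi_2$ at $\theta=\mu$. By (C.2), $|\Psi_1|\le(64K^2+1)\Psi_2+C\Lambda$. Thus $\mu\in\mathcal S$ if $b$ is large enough.

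*Other candidates.* Let $\theta=\mu-\delta\in\mathcal S$. The case $\theta=\mu+\delta$ follows by reflection. Take $I=[\mu-2\rho,\mu+2\rho]$, and let $\alpha_i$ be the probability that the first $m-1$ reports of source $i$ lie in $I$. Then $\alpha_i\lesssim\min\{1,\rho/\sigma_i\}^{m-1}$, and $\alpha_i\ge(3/4)^{m-1}$ if $\sigma_i\le\rho$.

Put $Y_i=(\xi_{i,m}+\delta)/M$. By (2) and (C.2),

$$\sum_i\alpha_i\,\mathbb E\big[\psi(Y_i)-2a\psi(Y_i)^2\big]=\mathbb E\Psi_1-2a\mathbb E\Psi_2\le C\Lambda.$$

The function $\psi(y)-2a\psi(y)^2$ is at least $y-(2a+1)y^2$, and it is also at least $-(2a+1)$. For $M\ge(4a+2)\delta$, the $i$-th expectation is therefore at least

$$\frac{\delta}{2M}-C\min\{1,\sigma_i^2/M^2\}.$$

Substituting and multiplying by $M$ proves (3) for these $M$. For any $M\ge\delta$, apply this result at $(4a+2)M$ and use $V(\rho,xM)\le x^2V(\rho,M)$ for $x\ge1$. ∎

## Appendix D: Proof of Theorem 2

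The case $m=2$ follows from Lemma 1(a) and (b).

Let $m\in\{3,4\}$, $e_3=1/2$ and $e_4=1/6$. Work on the event of Lemma 2 and take $\theta\in\mathcal S$ with $\delta=|\theta-\mu|>0$. We claim that, for a deterministic $\Gamma$ with $1\le\Gamma\lessapprox1$,

$$N(\rho)\le\Gamma\big(1+n^{e_m}\rho^2/\delta^2\big)\qquad\text{for all }\rho>0.\tag{D.1}$$

Both (3) and (D.1) are invariant under a change of units, so assume $\delta=1$. Taking $M=1+\sqrt{V(\rho,\infty)}$ in (3) gives

$$N(\rho)\lessapprox1+\sqrt{V(\rho,\infty)}.\tag{D.2}$$

We will use the identity $\sum_ih(\sigma_i)=-\int_0^\infty N(r)h'(r)\,dr$, valid for absolutely continuous nonincreasing $h$ that vanish at infinity.

*Three reports.* Here $V(\rho,\infty)\le n\rho^2$, so $N(r)\lessapprox1+\sqrt n\,r$. Consequently,

$$V(\rho,1)\le\rho^2\sum_i\min\{1,\sigma_i^{-2}\}=2\rho^2\int_1^\infty\frac{N(r)}{r^3}dr\lessapprox\sqrt n\,\rho^2.$$

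Now (3) with $M=1$ gives (D.1).

*Four reports.* Let

$$H=\sum_i\frac1{\max\{\sigma_i,n^{-1/2}\}}=\int_{n^{-1/2}}^\infty\frac{N(r)}{r^2}dr.$$

For $r\ge n^{-1/2}$ we have $V(r,\infty)\le r^3H$, so $N(r)\lessapprox1+r^{3/2}\sqrt H$ by (D.2). Use this bound in the integral for $r\le\sqrt n$, and use $N\le n$ beyond. This gives $H\lessapprox\sqrt n+n^{1/4}\sqrt H$, and hence $H\lessapprox\sqrt n$. Therefore

$$N(r)\lessapprox1+n^{1/4}r^{3/2}\qquad\text{for all }r>0,$$

where the range $r<n^{-1/2}$ follows from monotonicity of $N$.

The $i$-th term of $V(\rho,M)$ is at most $h(\sigma_i)$, where $h(r)=\min\{M^2,\rho^3/r,\rho^3M^2/r^3\}$. Integration by parts gives

$$V(\rho,M)\lessapprox M^2+n^{1/4}\int_0^\infty r^{1/2}h(r)\,dr\lesssim M^2+n^{1/4}\rho^3\sqrt M.$$

By (3), $N(\rho)\lessapprox M+n^{1/4}\rho^3/\sqrt M$. The choice $M=1+n^{1/6}\rho^2$ proves (D.1).

*The error bound.* Return to the original units and order the sources so that $\sigma_1\le\dots\le\sigma_n$. For $i>2\Gamma$, (D.1) and $N(\sigma_i)\ge i$ give $\tau_i\le2\Gamma n^{e_m}/(i\delta^2)$. Thus

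$$\delta^2T'\lessapprox n^{e_m},\qquad T':=\sum_{i>2\Gamma}\tau_i.$$

If $T'\ge T/\ln n$, every point of the closed convex hull of $\mathcal S$ has squared error $\lessapprox n^{e_m}/T$.

Otherwise, let $s^2=2\Gamma\ln n/T$. Then

$$\sum_{\sigma_i>s}\tau_i\le T'+2\Gamma/s^2\le2T/\ln n.$$

For large $n$, Lemma 1(a) and (c) give $(R-\mu)^2\lesssim s^2\lessapprox1/T$ with probability at least $0.95$. Projection onto a closed interval containing $\mu$ does not increase the error. ∎

## Appendix E: Proof of Lemma 3

Put $\pi_j=n_j/n$.

*Step 1: Admissible densities.* Fix a smooth odd function $u$, supported in $\{1/2<|x|<1\}$, with $\int xu(x)\,dx=1$. The functions $u_j(x)=\rho_j^{-2}u(x/\rho_j)$ have disjoint supports, integral zero and first moment one.

Let $\kappa=c_0\varepsilon/L$ for a small constant $c_0$. For $z=(z_i,z_i')_{i=1}^L\in\mathbb R^{2L}$, define

$$g_l(z)=\varphi_l+\kappa\sum_{i=1}^l\Big(\frac{\rho_i}{\rho_l}\Big)^\gamma\Big(z_i(\varphi_{i-1}-\varphi_i)+z_i'\rho_i(u_i-u_{i-1})\Big).$$

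This function has integral one and first moment zero. So $g_l(z)+\mu u_l$ has integral one and first moment $\mu$. Condition (4) at $l=0$ ensures $\mu\le\delta\le\kappa\le1$.

For $i\le l$,

$$\frac{\varphi_i}{\varphi_l}=\frac{\rho_l}{\rho_i}e^{-x^2(\rho_i^{-2}-\rho_l^{-2})/2},\qquad\frac{\rho_iu_i}{\varphi_l}=\sqrt{2\pi}\,\frac{\rho_l}{\rho_i}\,u(x/\rho_i)\,e^{x^2/(2\rho_l^2)}.$$

For $k=0,1,2$, the $k$-th derivatives of both ratios are bounded by $C(\rho_l/\rho_i)\rho_i^{-k}$. Hence, for $z$ in the cube $[-1,1]^{2L}$,

$$g_l(z)+\mu u_l=\varphi_l(1+f),\qquad|f|\le CL\kappa\le\varepsilon.$$

If $\gamma=3$, then also $|f''|\le CL\kappa\rho_l^{-2}\le\rho_l^{-2}/2$. The second derivative of the log-density is then at most $-\rho_l^{-2}+2|f''|\le0$. All these densities therefore have property 1.

*Step 2: The target mixture.* Let $Z$ be uniform on the cube. For $h\ge j$, let $\lambda_{jh}=n_h\rho_h^{3-m}/S_j$, so that $\sum_{h\ge j}\lambda_{jh}=1$. Define

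$$F_\mu=\sum_{j\le h}\pi_j\lambda_{jh}\,\mathbb E\big(g_j(Z)+\mu u_h\big)^{\otimes m}.\tag{E.1}$$

Here the shift of a source at scale $j$ is placed at a scale $h\ge j$. The functions $g_j(Z)+\mu u_h$ can be negative. The next two steps show that $F_\mu$ is nevertheless a mixture of products of the densities from Step 1.

*Step 3: Extrapolation.* Let $\tilde z,\hat z\in[-A,A]^{2L}$, with $A\ge1$, differ in one coordinate by $\Delta$. Let $(\ell_\alpha)$ be the products of Legendre polynomials of total degree at most $m$, orthonormal for the law of $Z$. Set

$$\omega(y)=\sum_\alpha\big(\ell_\alpha(\tilde z)-\ell_\alpha(\hat z)\big)\ell_\alpha(y).$$

For every polynomial $P$ of degree at most $m$,

$$\mathbb E[\omega(Z)P(Z)]=P(\tilde z)-P(\hat z).\tag{E.2}$$

In particular, $\mathbb E\omega(Z)=0$.

There are at most $(2L+1)^m$ basis polynomials. Each involves at most $m$ coordinates, is bounded by $C$ on the cube, and has partial derivatives bounded by $CA^{m-1}$ on $[-A,A]^{2L}$. Thus $|\omega|\lesssim L^mA^{m-1}\Delta$ on the cube.

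*Step 4: Positivity.* Fix $j<l$ and $z$ in the cube. Define $\tilde z$ by

$$(\tilde z_i,\tilde z_i')=\begin{cases}(\rho_l/\rho_j)^\gamma(z_i,z_i'),&i\le j,\\ (\kappa^{-1}(\rho_l/\rho_i)^\gamma,\,0),&j<i\le l,\\ (0,0),&i>l.\end{cases}$$

Let $\hat z$ equal $\tilde z$ except that $\hat z_l'=-\mu/(\kappa\rho_l)$. Then

$$g_j(z)+\mu u_l=g_l(\tilde z)+\mu u_l,\qquad g_j(z)+\mu u_{l-1}=g_l(\hat z)+\mu u_l.$$

At each point of $\mathbb R^m$, the value of $(g_l(y)+\mu u_l)^{\otimes m}$ is a polynomial in $y$ of degree at most $m$. Apply (E.2) with $A=\kappa^{-1}(\rho_l/\rho_j)^\gamma$ and $\Delta=\mu/(\kappa\rho_l)$, and average over $z$. We obtain a function $\omega_{jl}$ on the cube with $\mathbb E\omega_{jl}(Z)=0$ such that

$$\mathbb E(g_j(Z)+\mu u_l)^{\otimes m}-\mathbb E(g_j(Z)+\mu u_{l-1})^{\otimes m}=\mathbb E\big[\omega_{jl}(Z)(g_l(Z)+\mu u_l)^{\otimes m}\big],$$

$$|\omega_{jl}|\lesssim L^{2m}(\rho_l/\rho_j)^{\gamma(m-1)}\,\delta/\rho_l.$$

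Sum this identity over $l=j+1,\dots,h$ and substitute into (E.1). This gives

$$F_\mu=\sum_l\mathbb E\big[(\pi_l+r_l(Z))(g_l(Z)+\mu u_l)^{\otimes m}\big],\qquad r_l=\sum_{j<l}\pi_j\Big(\sum_{h\ge l}\lambda_{jh}\Big)\omega_{jl}.$$

By (4), $|r_l|\le\pi_l$ when $c_*$ is small, and $\mathbb Er_l(Z)=0$. We may therefore draw $l$ with probability $\pi_l$, draw $z$ with density $1+r_l/\pi_l$ relative to the uniform law, and set $p=g_l(z)+\mu u_l$. Then $\mathbb Ep^{\otimes m}=F_\mu$.

*Step 5: Indistinguishability.* Expanding (E.1) gives $F_\mu-F_0=\sum_UG_U$, where $U$ ranges over the nonempty subsets of $\{1,\dots,m\}$ and

$$G_U=\mu^{|U|}\sum_hu_h^{\otimes U}\otimes\sum_{j\le h}\pi_j\lambda_{jh}\,\mathbb Eg_j(Z)^{\otimes U^c}.$$

For fixed $U$, the terms with different $h$ have disjoint supports. On the $h$-th support we use $F_0\ge2^{-m}\pi_h\varphi_h^{\otimes m}$. We also have $0\le g_j(Z)\le2\varphi_j$ and, for $j,j'\le h$,

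$$\int\frac{u_h^2}{\varphi_h}\lesssim\rho_h^{-2},\qquad\int\frac{\varphi_j\varphi_{j'}}{\varphi_h}\le\frac{\rho_h}{\max\{\rho_j,\rho_{j'}\}}.$$

The last bound is at least one, $\mu\le\rho_h$, and $|U|\ge1$. Hence

$$\int\frac{G_U^2}{F_0}\lesssim\sum_h\frac{\delta^2}{\pi_h\rho_h^2}\sum_{j,j'\le h}\pi_j\lambda_{jh}\,\pi_{j'}\lambda_{j'h}\Big(\frac{\rho_h}{\max\{\rho_j,\rho_{j'}\}}\Big)^{m-1}.$$

Write $\max\{\rho_j,\rho_{j'}\}=\sqrt{\rho_j\rho_{j'}}\,2^{|j-j'|/2}$. By $2xy\le x^2+y^2$ and a geometric series, the inner sum is at most $C\sum_{j\le h}\pi_j^2\lambda_{jh}^2(\rho_h/\rho_j)^{m-1}$. It follows that

$$n\chi^2(F_\mu\|F_0)\lesssim\delta^2\sum_{j\le h}\frac{n_j^2\rho_j^{1-m}\lambda_{jh}^2}{n_h\rho_h^{3-m}}=\delta^2\sum_j\frac{n_j^2\rho_j^{1-m}}{S_j}\le c_*.$$

Finally, $4\,\mathrm{TV}(F_\mu^{\otimes n},F_0^{\otimes n})^2\le(1+\chi^2(F_\mu\|F_0))^n-1$. This proves property 2 for small $c_*$. ∎

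## Appendix F: Proof of Theorem 3

*Reduction.* Suppose that (4) and (5) hold and that $t:=\sum_jn_j\rho_j^{-2}\ge40$. Draw the sources independently as in Lemma 3. Their noise laws lie in $\mathcal G_\varepsilon$, and in $\mathcal L_\varepsilon$ if $\gamma=3$.

A source at scale $l$ has variance between $\rho_l^2/2$ and $3\rho_l^2/2$. The sum of $\rho_l^{-2}$ over the sources has mean $t$ and variance at most $t$. So $T\ge t/3$ with probability at least $0.9$.

An estimator meeting Definition 1 with $\lambda<\delta^2t/12$ would thus have error below $\delta/2$ with probability at least $0.8$, under both $\mu=0$ and $\mu=\delta$. This contradicts property 2 of Lemma 3. Therefore

$$\Pi_m\ge\delta^2t/12.\tag{F.1}$$

Below, $B=\rho_L$ is a power of two with $L\asymp\ln n$, and $k$ is determined by $\sum_jn_j=n$. In each case $t\ge40$ for large $n$.

*Five reports.* Take $\gamma=3$, $B\asymp n^{1/40}$ and $n_j=k(L+1-j)\rho_j^2$, so that $k\asymp n/B^2$. Then $S_j\ge k(L+1-j)^2/2$, and the sum in (5) is at most $2k(L+1)$. Set $\delta^2=c_*/(2k(L+1))$.

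The left side of (4), divided by $n_l$, is at most

$$\delta(L+1)^2B^{12}\lesssim L^2B^{13}/\sqrt n.$$

So (4) holds for large $n$. Since $t\ge k(L+1)^2/2$, (F.1) gives $\Pi_5(n,\mathcal L_\varepsilon)\gtrsim L$.

*Four reports.* Take $n_0=k\sqrt B$ and $n_j=k\rho_j^2$ for $j\ge1$, so that $k\asymp n/B^2$. Then $S_j\ge kB$, and the sum in (5) is at most $3k$. Set $\delta^2=c_*/(3k)$.

The left side of (4) is at most $2\delta k\sqrt B\rho_l^{3\gamma}$, while $n_l\rho_l\ge k\rho_l^3$. Since $\delta\asymp B/\sqrt n$, condition (4) holds if

$$B^{6\gamma-3}\le cnL^{-16}.$$

We may take $B\asymp n^{1/3}/\ln^6n$ for $\gamma=1$, and $B\asymp n^{1/15}/\ln^2n$ for $\gamma=3$. As $t\ge k\sqrt B$, (F.1) gives $\Pi_4\gtrsim\sqrt B$. This proves both bounds for $m=4$.

*Three reports.* Take $\gamma=1$, $B\asymp\sqrt n$ and $n_j=k\rho_j$, so that $k\asymp\sqrt n$. Set $\delta=c_*L^{-6}/2$.

The left side of (4) is at most $2\delta k\rho_l^2=2\delta n_l\rho_l$, so (4) holds. Since $S_j\ge kB$, the sum in (5) is at most $(L+1)k/B\lesssim L$, and (5) holds for large $n$. As $t\ge k$, (F.1) gives $\Pi_3\gtrsim\sqrt n/L^{12}$.

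*Two reports.* Take $\gamma=1$, $B\in[n,2n)$, $n_j=k=n/(L+1)$ and $\delta=c_*L^{-4}/2$. The left side of (4) is at most $2\delta k\rho_l$, and the sum in (5) is at most $2k/B\le2$. So Lemma 3 applies, and (F.1) already gives $\Pi_2\gtrsim n/L^9$.

To strengthen this, we hide one very precise source. Let $I$ be either $[0,\delta/3]$ or $[2\delta/3,\delta]$, and draw $\mu$ uniformly from $I$. Draw the sources as in Lemma 3. Then replace a uniformly random source by one whose reports have the $\mathcal N(\mu,s^2)$ density $f_\mu$, where $s\le1$. Call the resulting data law $Q_I$.

Replacing $F_\mu$ by $F_0$ for the other $n-1$ sources changes $Q_I$ by at most $0.1$ in TV. Let $G=\mathbb E_\mu f_\mu^{\otimes2}$. The modified law has likelihood ratio $n^{-1}\sum_i(G/F_0)(X_{i,1},X_{i,2})$ with respect to $F_0^{\otimes n}$. Since $F_0\ge\varphi_0^{\otimes2}/(4(L+1))$, its $\chi^2$ divergence is at most

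$$\frac1n\int\frac{G^2}{F_0}\lesssim\frac Ln\,\mathbb E_{\mu,\mu'}\Big(\int\frac{f_\mu f_{\mu'}}{\varphi_0}\Big)^2,$$

where $\mu'$ is an independent copy of $\mu$.

The product $f_\mu f_{\mu'}$ equals $(4\pi s^2)^{-1/2}e^{-(\mu-\mu')^2/(4s^2)}$ times a normal density with mean in $[0,1]$ and variance at most $1/2$. The integral of $1/\varphi_0$ against such a density is bounded by a constant. The divergence is therefore at most

$$\frac{CL}{ns^2}\,\mathbb Ee^{-(\mu-\mu')^2/(2s^2)}\lesssim\frac{L}{ns\delta}.$$

Take $s=C_1L/(n\delta)$ with $C_1$ large, which is at most one for large $n$. Each $Q_I$ is then within $0.2$ of $F_0^{\otimes n}$, so the two laws $Q_I$ are within $0.4$ of each other.

On every such instance, $T\ge s^{-2}$. An estimator with $\lambda<\delta^2/(36s^2)$ would have error below $\delta/6$, and so would identify $I$, with probability at least $0.9$ under both laws. That requires a TV distance of at least $0.8$. Hence

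$$\Pi_2(n,\mathcal G_\varepsilon)\ge\frac{\delta^2}{36s^2}\gtrsim\frac{n^2}{L^{18}}.$$

∎
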